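# The Conformalized Semi-supervised Random Forest Covers at a Level Above $1-2\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSForest (Han, Xu and Guan, 2024) calibrates a semi-supervised random forest with the Jackknife+-after-bootstrap. At nominal level $1-\alpha$, its guaranteed per-class coverage is $1-2\alpha$. We show that the same algorithm has coverage at least $1-1.85\alpha$, for every distribution and every learner whose trees cast votes. The only conditions are that the number of trees is large and its logarithm is small compared with $\sqrt n$, where $n$ is the class size. The last condition is necessary up to a factor $\log n$. In the same range, coverage approaches $1-\alpha$ when Monte Carlo error rarely reverses a comparison, and also, for all learners, when the bags are small. In the worst case the constant $1.85$ cannot be replaced by $1.34$.

## 1 INTRODUCTION

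A set-valued classifier reports every label that is plausible for a test sample, and reports none when the sample resembles no training class. Its usefulness depends on a guarantee that the true label of an inlier is rarely left out, even when class proportions change and new classes appear.

CSForest (Han, Xu and Guan, 2024) gives such a guarantee without sample splitting. It trains trees on labeled and unlabeled samples together and calibrates them by the Jackknife+-after-bootstrap, or Jackknife+aB (Kim, Xu and Barber, 2020). Its main theorem bounds the miscoverage of each class by $2\alpha$, whereas its experiments show miscoverage near $\alpha$. The factor two is inherited from the Jackknife+, for which it is sharp (Barber et al., 2021).

We show that it is not sharp for forests of subexponential size. Our contributions are as follows.

1. We prove coverage $1-1.85\alpha$ for unmodified CSForest at large sample sizes, with no stability or smoothness assumption. To our knowledge this is the first distribution-free factor below two for Jackknife+aB calibration.
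2. We give two routes to the nominal level. One is small Monte Carlo error. The other is a smaller bag size, which works for every learner and distribution.
3. We prove that the best constant exceeds $1.34$, and that it returns to two when the logarithm of the number of trees is much larger than $\sqrt n\log n$.

## 2 RELATED WORK

**Distribution Shift.** We use the generalized label shift (GLS) model of Guan and Tibshirani (2022). Given the labels, all features are independent, and those of class $k$ have the same law $\mathcal P_k$ in the training and test sets. The test proportions and the law of the outliers are arbitrary. Their method BCOPS attains level $1-\alpha$ by splitting the data. Lee, Popov and Ren (2026) obtain valid p-values without splitting the reference sample, by retraining with each block of test samples merged into it.

**Conformal Prediction.** The $1-2\alpha$ bounds of Barber et al. (2021), Kim et al. (2020) and Han et al. (2024) all count the low-scoring players of a tournament. Level $1-\alpha$ is available after changing the prediction set, either by the conservative minmax rule of Barber et al. (2021) or by drawing the threshold at random from roughly $[0,2\alpha]$ (Gasparin, 2026). We keep the prediction set as it is.

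**Stability of Bagging.** Bagging is stable for every bounded learner (Soloff, Barber and Willett, 2024). With Barber et al. (2021), this gives nearly nominal coverage for inflated sets; see also Wang, Wu and Nettleton (2023). Inflation is needed there because a tiny change in scores can reverse many comparisons. We avoid it by using the sensitivity bound for polynomial threshold functions conjectured by Gotsman and Linial (1994) and proved in asymptotic form by OpenAI (2026).

## 3 COVERAGE OF THE CONFORMALIZED SEMI-SUPERVISED RANDOM FOREST

We recall CSForest for a class $k$ with training indices $\mathcal I_k$ of size $n_k$, and a test set of size $n_{te}\ge2$. Given an integer $\tilde B$, it grows $\mathrm{Binomial}(\tilde B,(1-\frac1{n_k+1})^{n_k})$ trees. Each tree receives three independent bootstrap bags, drawn from class $k$, from the test set and from the other training classes. Its vote $\hat G^b_k(x)\in\{0,1\}$ indicates whether it assigns $x$ to class $k$. We let the class-$k$ bag have $\lceil\beta n_k\rceil$ draws, with $0<\beta\le1$. The original algorithm has $\beta=1$.

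For a test index $i$ and $i'\in\mathcal I_k$, let $\mathcal B_{ii'}$ be the set of trees whose bags omit both. We say that $x_i$ *loses* to $x_{i'}$ if $\sum_{b\in\mathcal B_{ii'}}\{\hat G_k^b(x_i)-\hat G_k^b(x_{i'})\}<0$. Then
$$\hat s_{ik}=\frac{1+\#\{i'\in\mathcal I_k:\ x_i\text{ does not lose to }x_{i'}\}}{n_k+1},\qquad \hat C(x_i)=\{k:\hat s_{ik}\ge\alpha\},$$
where samples with $\mathcal B_{ii'}=\emptyset$ are left out of the calibration.

**Remark 3.1.** A *voting learner* is any measurable rule that turns the contents of the bags and an independent seed into a $\{0,1\}$-valued function. Classification trees with any splitting and stopping rule qualify. Trees that report fractional leaf probabilities do not.

Let $g_{ii'}$ be the mean of $\hat G_k^b(x_i)-\hat G_k^b(x_{i'})$ given the data and $b\in\mathcal B_{ii'}$. This is the score difference in an infinite forest. Define the Monte Carlo error rate
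$$\tau=\mathbb P[x_i\text{ loses to }x_{i'}\text{ and }g_{ii'}\ge0\mid y_i=k],$$
which does not depend on $i'$.

**Theorem 3.2.** *For every $\alpha\in(0,1)$, $\beta\in(0,1]$ and $\epsilon>0$ there is a constant $C$, depending on nothing else, with the following property. Suppose the GLS model holds and*
$$C\le\tilde B\le\exp(\sqrt{n_k}/C).$$
*Then, for every voting learner and every test index $i$, the coverage $\mathbb P[k\in\hat C(x_i)\mid y_i=k]$ is at least each of the following:*

*(a) $1-1.85\alpha$, if $\beta=1$;*

*(b) $1-\alpha-\sqrt{2\tau}-\epsilon$;*

*(c) $1-\alpha-5\beta^{1/4}-\epsilon$.*

Part (b) needs the score differences to exceed only the Monte Carlo noise. With $\tilde B=n_k^{10}$, for example, differences of order $n_k^{-4}$ suffice. This is far below the scale $n_k^{-1/2}$ of the stability bounds for bagging. By part (c), letting $\beta\to0$ slowly gives coverage $1-\alpha-o(1)$ uniformly over learners and distributions.

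The theorem rests on two propositions. To state them, condition on all labels, on all features except $x_i$ and those in $\mathcal I_k$, and on which trees omit $x_i$. Only these trees matter, and from now on $B$ is their number. Write $n=n_k$, $P=\mathcal P_k$ and $X_0=x_i$, and let $X_1,\dots,X_n$ be the class-$k$ training features. A tree is now a vote function $V$, determined by its class-$k$ bag and an independent seed that includes the other two bags. A given training sample is out of bag with probability
$$q=(1-1/n)^{\lceil\beta n\rceil}.$$

We first study a simpler model, in which the trees used for a comparison are chosen independently of their votes. Let $V_1,\dots,V_B$ be i.i.d. vote functions independent of $X_0$, and let $\xi_1,\dots,\xi_B$ be independent Bernoulli($q$) variables. Averaging over $\xi$ only, put
$$A(x,x')=\mathbb P_\xi\Big[\sum_b\xi_b\{V_b(x)-V_b(x')\}\ge0\Big],\qquad p(x)=\int A(x,x')\,P(dx').\tag{1}$$

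**Proposition 3.3.** *If $0.367\le q\le0.368$, then $\mathbb P[p(X_0)\le\alpha]\le1.8494\,\alpha$ for every $\alpha>0$, every $B$, every $P$ and every law of $V_1$.*

A factor two would require a group of mass $2\alpha$ in which every sample wins half its comparisons within the group. The randomness of the forest prevents this balance. The key observation is that replacing a tree that favors $x'$ over $x$ by one that favors $x$ over $x'$ weakly helps $x$ against *every* opponent. This reduces the problem to an inequality for one binomial variable.

**Proposition 3.4.** *In (1), grow the trees on bags of size $\lceil\beta n\rceil$ from an i.i.d. sample $Z$ of $n-1$ points from $P$, independent of $X_0$. Along any sequence of distributions and voting learners with $\beta$ fixed, $B\to\infty$ and $\log B=o(\sqrt n)$,*
$$\mathbb E\,\hat s_{ik}^{\,r}-\mathbb E\,p(X_0)^r\to0\qquad\text{for every integer }r\ge1.$$

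All proofs are in Appendix A. They also apply to supervised Jackknife+aB classification with vote fractions as scores, by taking the points to be pairs $(x,y)$ with votes $\mathbb 1\{\hat G^b(x)=y\}$.

## 4 EXAMPLES

Two synthetic examples show the limits of Theorem 3.2(a). Both take $\beta=1$ and $\alpha\le1/2$, and use artificial voting learners. We write $\Phi$ for the standard normal distribution function.

**Example 1 (Monte Carlo noise on many scales).** Let $\kappa=\alpha/\Phi(1/2)$, $\eta=\sqrt e/2$ and $\bar B=\mathbb EB$. A sample has one of the types $1,\dots,J$, each with probability $\kappa/J$, and otherwise has type $0$. Type $0$ always receives vote $1$. Each tree tosses a fair coin $\zeta$, and type $l\ge1$ receives vote $\zeta$. The exception is that, independently with probability $\delta_l=\bar B^{-(J+1-l)/(2J)}$, it receives a fresh Bernoulli$(\frac12-\eta/\sqrt{2\bar B\delta_l})$ vote.

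**Example 2 (a faint parity).** This adapts the parity construction of Barber et al. (2021). Fix $\kappa<2\alpha$. A sample has independent coordinates $x^{(1)}\sim\mathrm{Bernoulli}(\kappa)$, $x^{(2)}\sim\mathrm{Bernoulli}(1/2)$ and $x^{(3)}\sim\mathrm{Unif}[0,1]$. Let $\mathcal T$ be the integers within $\Lambda_n\sqrt n$ of $n/2$, where $\Lambda_n\to\infty$ slowly. With $Y_t$ the second coordinate of the $t$-th draw in the bag, a tree computes
$$\Psi=\prod_{t\in\mathcal T}\Big(Y_t-\frac{t+1/2}{n-1}\Big).$$
It votes $1$ if $x^{(1)}=0$, and otherwise votes $1$ with probability $\frac12+\frac14x^{(3)}\Psi$.

**Proposition 4.1.** *(a) If $\tilde B\to\infty$ and $\log\tilde B=o(\sqrt n)$, then for large fixed $J$ the miscoverage in Example 1 has limit inferior greater than $1.34\alpha$.*

*(b) If $\log\tilde B/(\sqrt n\log n)\to\infty$ as $n\to\infty$, then the miscoverage in Example 2 has limit inferior at least $\kappa$, which can be arbitrarily close to $2\alpha$.*

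## 5 DISCUSSION

For voting forests with $\tilde B\to\infty$ and $\log\tilde B=o(\sqrt n)$, the worst-case miscoverage factor of CSForest lies asymptotically between $1.34$ and $1.85$. In this range, persistent undercoverage requires Monte Carlo error, whatever the instability of the individual trees.

**Future Work.** We have not determined the best constant. Our constant $C$ comes from a compactness argument, so the theorem does not certify the improvement at a specified sample size. The monotonicity behind Proposition 3.3 fails for fractional leaf probabilities, which need a different argument.

## A PROOFS

### A.1 Proof of Proposition 3.3

**Binomial estimates.** Let $T(x)=\sum_bV_b(x)$. Suppose that $h$ trees vote differently on $x$ and $x'$, and call $d=T(x)-T(x')$ the *lead*. Then $A(x,x')=a(d):=\mathbb P[Y\ge0]$, where $Y$ is the difference of independent $\mathrm{Binomial}(\frac{h+d}2,q)$ and $\mathrm{Binomial}(\frac{h-d}2,q)$ variables. Clearly $a(d)+a(-d)\ge1$.

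Put $c_v=\binom{2v}{v}4^{-v}$. Two independent $\mathrm{Binomial}(v,q)$ variables are equal with probability
$$\frac1{2\pi}\int_{-\pi}^{\pi}\{1-4q(1-q)\sin^2(t/2)\}^v\,dt\ \ge\ \frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2v}(t/2)\,dt=c_v.$$
Discarding $d$ of the trees that favor $x$ therefore gives
$$a(d)\ge\tfrac12(1+c_{(h-d)/2})\qquad(d\ge0).\tag{2}$$
Recall that $c_v$ decreases, with $c_8>0.196$. Also $\sqrt{2v}\,c_v$ increases, and lies in $[0.78,0.8]$ for $v\ge9$.

**Lemma A.1.** *If $h\ge18$, $d\ge0$ and $z=d/\sqrt h$, then*
$$a(d)\ge\tfrac12+\min\{0.2956z,\ 0.155\},\qquad a(-d)\ge0.45-0.23z.$$

*Proof.* The variable $Y$ has mean $qd$ and variance $\sigma^2=q(1-q)h$. Put $y=1/\sigma\le1/2$ and $t=qd/\sigma=\lambda z$, where $\lambda=\sqrt{q/(1-q)}\in[0.761,0.764]$.

For sums of independent variables, the Kolmogorov distance to the normal law is at most $0.56$ times the Lyapunov ratio (Shevtsova, 2010). Here this bound is $0.56\{q^2+(1-q)^2\}y\le0.3y$. Since $\{Y\ge0\}=\{Y>-1\}$, we get
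$$a(\pm d)\ge\Phi(\pm t+y)-0.3y.$$

Let $t'=\min(t,0.4)$. By concavity, the chord slope of $\Phi$ over $[t',t'+y]$ is at least its chord slope over $[0.4,0.9]$, which exceeds $0.3$. So $a(d)\ge\Phi(t')\ge\frac12+0.3885t'$, which gives the first bound.

On $s\le1/2$, the function $\Phi(s)-0.3s$ has its minimum $0.4516\ldots$ at $s=-0.755\ldots$. Taking $s=y-t$ gives $a(-d)\ge0.45-0.3t$, and hence the second bound. ∎

For $h\ge18$ put $u=h^{-1/2}$. For $d\in\{-h,-h+2,\dots,h\}$ put $\pi_d=\binom h{(h+d)/2}2^{-h}$. Set $z_d=du$ for $d>0$, and $z_0=1.5u$ when $h$ is even. For $d\ge0$ define
$$f_d=\min\{0.266z_d-0.087,\ (0.045-0.023z_d)_+\}.$$
The numbers $z_d$ increase with $d$. So $f_d$ is negative on an initial segment, possibly empty, and nonnegative afterwards. Also $f_d\le0.036$.

**Lemma A.2.** $\Sigma:=\sum_{d\ge0}\pi_df_d\ge0$.

*Proof.* We have $f_d\ge0.045-0.023z_d-\psi(z_d)$, where $\psi(z)=(0.132-0.289z)_+$ and $\int_0^\infty\psi\le0.03015$. By convexity, $\psi(z)\le\frac1{2u}\int_{z-u}^{z+u}\psi$. We also use $\pi_d\le c_{\lceil h/2\rceil}\le0.8u$ and $\sum_d|d|\pi_d=hc_{\lfloor h/2\rfloor}$.

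If $h$ is odd, then $uhc_{\lfloor h/2\rfloor}\le0.83$, so
$$\Sigma\ge0.0225-0.0115\cdot0.83-0.4\cdot0.03015>0.$$

If $h$ is even, then $f_0=0.399u-0.087$, and
$$\sum_{d\ge2}\pi_d(0.045-0.023z_d)\ge0.0225(1-\pi_0)-0.0092,$$
$$\sum_{d\ge2}\pi_d\psi(z_d)\le\frac{\pi_0}{2u}\int_u^\infty\psi\le0.01206-\pi_0(0.066-0.073u).$$
Combining these and using $\pi_0\le0.8u$,
$$\Sigma\ge0.00124-\pi_0(0.0435-0.326u)\ge0.00124-\frac{0.8\cdot0.0435^2}{4\cdot0.326}>0.\qquad∎$$

**Three states.** Give every point an independent uniform mark in $[0,1)$, which the trees ignore. Order the points by $T$ plus the mark, and let $U(x)$ be the $P$-mass of points at or below $x$. For every forest, $U$ is uniform under $P$. By (2), $p\ge U/2$. Partition the points into
$$L=\{p\le\alpha,\ U\le1.35\alpha\},\qquad M=\{p\le\alpha,\ U>1.35\alpha\},\qquad H=\{p>\alpha\}.$$
Writing $P(L)=\alpha l$ and $P(M)=\alpha m$, we have $0\le l\le1.35$ and $0\le m\le0.65$.

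Let the weight $\omega(x)$ be $0.1$ on $L$, $1$ on $M$ and $0$ on $H$. Describe a pair $(x,x')$ by its two states. Let $\chi(x,x')$ be $0.091$ in state $LL$, $0.991$ in $MM$, $0.637$ in $ML$ and $LM$, and $0$ otherwise. Define
$$D=\omega(x)A(x,x')+\omega(x')A(x',x)-\chi(x,x').$$

**Lemma A.3.** *For every fixed pair $x,x'$, the expectation of $D$ over the forest is nonnegative.*

*Proof.* The definitions give the following bounds.

| State | Bound |
|---|---|
| $LL$, $MM$ | $D\ge0.009$ |
| $LH$, $MH$ | $D\ge0.1a(d)$ |
| $HL$, $HM$ | $D\ge0.1a(-d)$ |
| $HH$ | $D=0$ |
| $ML$ (forces $d\ge0$) | $D=a(d)+0.1a(-d)-0.637\ge0.9a(d)-0.537$ |
| $LM$ (forces $d\le0$) | the same with $-d$ in place of $d$ |

By (2), $D\ge0$ whenever $h\le17$ or $|d|=h$. Condition on the trees that vote equally on $x$ and $x'$. The other $h$ trees are i.i.d., and each favors $x$ with some probability $\theta$. We may assume $h\ge18$ and $0<\theta<1$.

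For each of these $h$ positions, draw one tree conditioned to favor $x$ and one conditioned to favor $x'$, and condition on all of them. Form the forest of lead $d$ by taking the first kind in the first $(h+d)/2$ positions and the second kind in the rest. Let $D_d$ be its value of $D$. Since $D$ is symmetric in the trees and the number favoring $x$ is $\mathrm{Binomial}(h,\theta)$, it suffices to prove
$$\sum_d\pi_d\gamma^dD_d\ge0,\qquad\gamma=\sqrt{\theta/(1-\theta)}.\tag{3}$$

Increasing $d$ by two changes one tree. For that tree and every point $y$, the difference $V(x)-V(y)$ goes from a nonpositive value to a nonnegative one. So neither $p(x)$ nor $U(x)$ decreases. In the order $L<M<H$, the state of $x$ is therefore nondecreasing in $d$. Likewise the state of $x'$ is nonincreasing.

In state $ML$ we have
$$D_d\ge\min\{0.266z_d-0.087,\ 0.05\}\ge f_d.\tag{4}$$
For $d>0$ this follows from Lemma A.1. For $d=0$, (2) gives $D_0\ge0.55\pi_0-0.087$, and $\pi_0\ge0.78u$.

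Call the right side *active* if some $d_1\ge0$ has state $ML$ and $D_{d_1}<0.009$. Define activity of the left side symmetrically. We claim that if the right side is active, then $D_d\ge f_d$ for all $d\ge0$.

- For $d\ge d_1$, the state is $ML$ or, only if $d>d_1$, $HL$. Apply (4) or Lemma A.1.
- For $0\le d<d_1$, (4) at $d_1$ gives $f_d<0.009$, and $x\notin H$. States $LL$, $MM$, $LH$ and $MH$ have $D_d\ge0.009$. State $ML$ is covered by (4). State $LM$ forces $d=0$ and is covered by the mirror image of (4).

This proves the claim. We also note a consequence of Lemma A.2 and the sign pattern of $f$: for any positive nondecreasing weights $w_d$, we have $\sum_{d\ge0}\pi_dw_df_d\ge0$.

If neither side is active, every $D_d$ is nonnegative. If both are active, then $D_d\ge f_{|d|}$ for all $d$, and (3) follows with $w_0=1$ and $w_d=\gamma^d+\gamma^{-d}$ for $d>0$.

By symmetry, it remains to treat the case where only the right side is active. For $d<0$ we have $x\notin H$. States $LL$, $MM$ and $LM$ then give $D_d\ge0.009$, while $LH$ and $MH$ give $D_d\ge(f_{|d|})_+$ by Lemma A.1. Since $f_{|d|}\le0.036$, in all cases $D_d\ge(f_{|d|})_+/4$.

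If $\gamma\ge1$, drop the terms with $d<0$ and take $w_d=\gamma^d$. If $\gamma<1$, then for every $d>0$,
$$\gamma^df_d+\tfrac14\gamma^{-d}(f_d)_+\ge f_d.$$
This holds for $f_d<0$ because $\gamma^d\le1$, and for $f_d\ge0$ because $\gamma^d+\gamma^{-d}/4\ge1$. So the sum in (3) is at least $\Sigma\ge0$. ∎

**Summing over pairs.** Integrate Lemma A.3 against $P\otimes P$. Since $\int\omega p\,dP\le\alpha^2(0.1l+m)$,
$$\mathbb E[0.2l+2m-0.091l^2-1.274lm-0.991m^2]\ge0.$$
Hence $0.82\,\mathbb E(l+m)\le\mathbb EQ(l,m)$, where
$$Q(l,m)=1.02l+2.82m-0.091l^2-1.274lm-0.991m^2.$$
The Hessian of $Q$ is indefinite, so its maximum on $[0,1.35]\times[0,0.65]$ lies on the boundary. It increases along the edges $l=0$ and $m=0$. On the other two edges,
$$Q(1.35,m)=1.2111525+1.1001m-0.991m^2\le1.5165,$$
$$Q(l,0.65)=1.4143025+0.1919l-0.091l^2\le1.5165.$$
Thus $\mathbb P[p(X_0)\le\alpha]=\alpha\,\mathbb E(l+m)\le1.5165\alpha/0.82<1.8494\alpha$. ∎

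### A.2 Proof of Proposition 3.4

Fix $r$. Let $\mathcal D$ denote all sample points involved. For nonnegative random sequences, write $a\approx b$ if $(a+1/B)/(b+1/B)\to1$ in probability. This is an equivalence relation. It is preserved by finite sums, and by multiplying the two sides by factors with the same positive limit.

**Lemma A.4.** *Grow a tree on a bag from a pool of $N\in[n-r,n]$ i.i.d. points. Let $F$ be an event determined by the tree and by points independent of the pool. Let $E$ prescribe, for $s\le r$ fixed indices, which are in the bag. Then $\mathbb P[F\mid E,\mathcal D]\approx\mathbb P[F\mid\mathcal D]$.*

*Proof.* Note that $\mathbb P[E]$ has a positive limit. Where $\mathbb P[F\mid\mathcal D]<1/(nB)$, both sides are $o(1/B)$.

Elsewhere, fix $\mathcal D$ and take two independent trees. By McDiarmid's inequality, the fractions of the pool missed by the first bag, by the second and by both are within $n^{-1/4}$ of $q$, $q$ and $q^2$, except with probability $O(e^{-c\sqrt n})$ for some $c>0$. After conditioning both trees on $F$, the exceptional probability is $O((nB)^2e^{-c\sqrt n})=o(1)$.

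For a tuple $J$ of $s$ distinct indices, let $\phi(J)$ be the probability, given $F$ and $\mathcal D$, that $J$ shows the prescribed pattern. The averages over $J$ of $\phi(J)$ and $\phi(J)^2$ are the probabilities that a random $J$ shows the pattern in one conditioned bag and in both. These are $\mathbb P[E]+o(1)$ and $\mathbb P[E]^2+o(1)$, uniformly in $\mathcal D$. So $(\phi(J)-\mathbb P[E])^2$ has average $o(1)$.

The pool is exchangeable and $\mathbb P[F\mid\mathcal D]$ is symmetric in it, so the same holds in expectation for the fixed tuple. Bayes' rule finishes the proof. ∎

For a pool $Z$ of $N=n-1$ i.i.d. points and two further points $X,X'$ independent of it, grow $V$ on a bag from $Z$ and put
$$m=Bq\,\mathbb E[V(X)-V(X')\mid\mathcal D],\quad v=Bq\,\mathbb E[\{V(X)-V(X')\}^2\mid\mathcal D],\quad\rho=\frac m{\sqrt{v+1}}.$$

**Lemma A.5.** *Replacing one point of $Z$ by an independent copy changes $\arctan\rho$ by $o_P(1)$.*

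*Proof.* We use the following theorem (OpenAI, 2026). If $g$ is a real polynomial of degree at most $d$ on $\{\pm1\}^N$, with $1\le d\le N$, then flipping a uniformly chosen coordinate of a uniform input changes $\operatorname{sgn}g$ with probability at most $8d/\sqrt N$. Here $\operatorname{sgn}0=1$.

Condition on $X$, $X'$ and two independent pools. Build $Z$ by choosing each point from one of the two according to a uniform $\varepsilon\in\{\pm1\}^N$. Both $m$ and $v$ have the form $G(\varepsilon)=\mathbb E_SG_S(\varepsilon)$, where $S$ is the set of indices in the bag, $|G_S|\le B$, and $G_S$ depends only on the coordinates in $S$. By Cauchy–Schwarz, the Fourier coefficients satisfy
$$\hat G(J)^2\le\mathbb P[J\subseteq S]\;\mathbb E_S\hat G_S(J)^2.$$
Occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998), so $\mathbb P[J\subseteq S]\le0.7^{|J|}$ for large $n$.

Truncate $m$ and $v$ at degree $d=\lceil6\log(nB)\rceil=o(\sqrt n)$, obtaining $\tilde m$ and $\tilde v$. By Parseval's identity, each mean squared error is at most $B^2\,0.7^d\le n^{-2}$. So with probability $1-O(1/n)$ both errors are at most $n^{-1/2}$, before and after the flip. On this event $\tilde\rho=\tilde m/\sqrt{\tilde v+1}$ satisfies $|\arctan\tilde\rho-\arctan\rho|=o(1)$.

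Fix $\delta>0$. If $\arctan\tilde\rho$ changes by more than $\delta$, then $\tilde\rho$ strictly crosses some $c$ in a finite set of nonzero numbers depending only on $\delta$. Then $\tilde m$ or $\tilde m^2-c^2(\tilde v+1)$ changes sign. These polynomials have degree at most $2d$, so this has probability $O_\delta(d/\sqrt n)=o(1)$. Finally, $\rho$ is symmetric in $Z$, so replacing a random point is equivalent in law to replacing a fixed one. ∎

**Moments as orthant probabilities.** Count empty comparisons as ties, and let $\bar I$ be the fraction of training samples to which $X_0$ does not lose. Then $\mathbb E|\hat s_{ik}-\bar I|\le1/n+(1-q)^B\to0$.

Let $R=(X_{r+1},\dots,X_n)$, and let $Z$ consist of $R$ and $r-1$ fresh points. Let $V$ be an actual tree with bag $S$, let $V^\circ$ be a tree grown from $Z$, and let $\xi_1,\dots,\xi_r$ be independent Bernoulli($q$) variables. For $j\le r$ put
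$$W_j=\mathbb 1\{j\notin S\}\{V(X_0)-V(X_j)\},\qquad W_j^\circ=\xi_j\{V^\circ(X_0)-V^\circ(X_j)\}.$$
Let $\Gamma$ and $\Gamma^\circ$ be sums of $B$ copies of the vectors $W$ and $W^\circ$, independent given $\mathcal D$. With inequalities read coordinatewise,
$$\mathbb E\bar I^{\,r}=\mathbb P[\Gamma\ge0]+O(r^2/n),\qquad\mathbb E\,p(X_0)^r=\mathbb P[\Gamma^\circ\ge0].$$
It remains to compare these two probabilities.

**Comparing single trees.** Fix $O\subseteq\{1,\dots,r\}$, and let $F$ prescribe $V(X_0)-V(X_j)$ for $j\in O$. Consider the probability of $F$ given $\mathcal D$ for four kinds of bag:

1. an actual bag that misses exactly $O$ among $1,\dots,r$;
2. a bag from the training points outside $O$;
3. a bag from $R$;
4. a bag from $Z$.

By Lemma A.4, consecutive probabilities in this list are related by $\approx$. The probability that $S$ misses exactly $O$ among $1,\dots,r$ and the probability that $\{j:\xi_j=1\}=O$ have the same positive limit. Summing over $O$ and $F$ gives
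$$\mathbb P[W=w\mid\mathcal D]\approx\mathbb P[W^\circ=w\mid\mathcal D]\qquad\text{for all }w\in\{-1,0,1\}^r.\tag{5}$$

Next put $m_j=B\,\mathbb E[W_j\mid\mathcal D]$, $v_j=B\,\mathbb E[W_j^2\mid\mathcal D]$ and $\rho_j=m_j/\sqrt{v_j+1}$. Define $m_j^\circ,v_j^\circ,\rho_j^\circ$ likewise. Both $\rho_j$ and $\rho_j^\circ$ are the statistic of Lemma A.5 for the pair $(X_0,X_j)$, computed from pools that differ in $r-1$ points. Hence
$$\arctan\rho_j-\arctan\rho_j^\circ=o_P(1).\tag{6}$$

**Comparing sums.** By the subsequence criterion and bounded convergence, it suffices to treat deterministic sequences of laws satisfying (5) and (6). Pass to a subsequence on which every $\rho_j^\circ$ and $v_j^\circ$ converges, possibly to an infinite limit. By (5), $(v_j+1)/(v_j^\circ+1)\to1$.

If $\rho_j^\circ\to\pm\infty$, Chebyshev's inequality shows that $\Gamma_j$ and $\Gamma_j^\circ$ both have that sign with probability tending to one. A negative sign makes both orthant probabilities tend to zero, and a positive sign lets us delete the coordinate.

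For the remaining coordinates, put $s_j=\sqrt{v_j^\circ+1}$. The vectors $(\Gamma_j/s_j)_j$ and $(\Gamma_j^\circ/s_j)_j$ are tight, and $(m_j-m_j^\circ)/s_j\to0$. Use $|a^B-b^B|\le B|a-b|$ on the unit disc and $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$. The two characteristic functions at $t$ then differ by at most
$$\sum_j\frac{|t_j|\,|m_j-m_j^\circ|}{s_j}+\frac B2\sum_w\big|\mathbb P[W=w]-\mathbb P[W^\circ=w]\big|\Big(\sum_j\frac{t_jw_j}{s_j}\Big)^2.$$
By (5) and Cauchy–Schwarz, the second term is $o(1)\sum_jt_j^2(v_j^\circ+3^r)/s_j^2=o(1)$. So the two vectors have a common limit law along a further subsequence.

If $v_j^\circ\to\infty$, then $\operatorname{Var}\Gamma_j^\circ\ge(1-q)v_j^\circ$, because $(\mathbb EW_j^\circ)^2\le q\,\mathbb E(W_j^\circ)^2$. The $j$-th limit marginal is then a nondegenerate normal law, with no atom at zero. If $v_j^\circ$ stays bounded, replace the threshold $0$ for the integers $\Gamma_j$ and $\Gamma_j^\circ$ by $-1/2$. In both cases the boundary of the orthant has limiting probability zero. The two orthant probabilities therefore have the same limit. ∎

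### A.3 Proof of Theorem 3.2

We first prove three bounds for $p(X_0)$, with trees grown from $Z$ as in Proposition 3.4.

**Bound for (a).** For $\beta=1$ and large $n$, we have $q\in[0.367,0.368]$. Proposition 3.3, applied given $Z$, yields $\mathbb P[p(X_0)\le\alpha]\le1.8494\alpha$.

**Bound for (b).** Let $G$ be any random real function determined by $Z$ and the forest, and put
$$\tau_G=\mathbb E\iint\mathbb 1\{G(x')\le G(x)\}\{1-A(x,x')\}\,P(dx)P(dx').$$
The rank $U_G=P\{x':G(x')\le G(X_0)\}$ satisfies $\mathbb P[U_G\le t]\le t$ and $\mathbb E(U_G-p(X_0))_+\le\tau_G$. If $\phi=\mathbb P[p(X_0)\le\alpha]$ exceeds $\alpha$, then
$$\tau_G\ge\int_\alpha^\phi\mathbb P[U_G>t,\ p(X_0)\le\alpha]\,dt\ge\int_\alpha^\phi(\phi-t)\,dt.$$
Hence
$$\mathbb P[p(X_0)\le\alpha]\le\alpha+\sqrt{2\tau_G}.\tag{7}$$

Take $G=\mathbb E[V_1\mid Z]$. The actual comparison with $X_1$ uses each tree independently with probability $q$, and a tree that is used has its bag drawn from $X_2,\dots,X_n$. So $\tau_G$ equals the value of $\tau$ under the conditioning of Section 3.

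**Bound for (c).** Take $G=T$. We need a noise stability estimate for majority, of the kind in Peres (2004). Fix $Z$, a pair of points and $h\ge1$, and put $\nu=(1-q)/q$ and $\sigma^2=q(1-q)h$. For $d\ge0$, Cantelli's inequality gives
$$1-a(d)\le\frac{\sigma^2}{\sigma^2+q^2(d+1)^2}.$$
The right side is at most $4\nu$ for $d>h/2$, and its sum over $d\ge0$ is at most $\pi\sigma/(2q)$.

By Stirling's bounds, a $\mathrm{Binomial}(h,\theta)$ variable takes a value $0<j<h$ with probability at most $\sqrt{h/(2\pi j(h-j))}$. So each lead in $[0,h/2]$ has probability at most $h^{-1/2}$. Thus $\tau_T\le\frac\pi2\sqrt\nu+4\nu$. For large $n$ we have $\nu\le2\beta$, so $\tau_T\le11\sqrt\beta$. Now (7) gives $\mathbb P[p(X_0)\le\alpha]\le\alpha+5\beta^{1/4}$.

**Transfer to CSForest.** We claim that for every $\epsilon'>0$ there is $C'$ such that, whenever $C'\le B\le\exp(\sqrt n/C')$, the conditional probability $\mathbb P[\hat s_{ik}<\alpha]$ exceeds none of the applicable bounds by more than $\epsilon'$.

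Otherwise there is a sequence of violations with $B\to\infty$ and $\log B=o(\sqrt n)$. Laws on $[0,1]$ are determined by their moments. So by Proposition 3.4, there is a subsequence on which $\hat s_{ik}$ and $p(X_0)$ have the same limit law and $\tau$ converges. For every $\delta>0$, the portmanteau theorem gives
$$\limsup\mathbb P[\hat s_{ik}<\alpha]\le\liminf\mathbb P[p(X_0)<\alpha+\delta].$$
Apply the bounds at level $\alpha+\delta$ and let $\delta\to0$ to get a contradiction.

Finally, remove the conditioning. The number $B$ is binomial with $\tilde B$ trials and success probability
$$\Big(1-\frac1{n+1}\Big)^n\Big(1-\frac1{n_{te}}\Big)^{n_{te}}\ge\frac1{4e}.$$
For large $C$, it therefore lies in the required range with probability at least $1-\epsilon'$. Average the conditional bounds, using Jensen's inequality for $\sqrt{2\tau}$, and choose $2\epsilon'\le\min\{\epsilon,\,0.0006\alpha\}$. ∎

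### A.4 Proof of Proposition 4.1

**(a)** By Proposition 3.4 it suffices to find the limit law of $p(X_0)$. We have $B/\bar B\to1$ in probability, $\bar B\delta_l\to\infty$, $\delta_l\to0$ and $\delta_l/\delta_{l+1}\to0$. By the multivariate central limit theorem, the variables
$$(\bar B\delta_l/2)^{-1/2}\sum_b\{V_b(l)-\zeta_b\},\qquad 1\le l\le J,$$
converge jointly to $N_l-\eta$, where the $N_l$ are independent standard normal variables.

For $1\le l'<l$, the number of trees that vote differently on $l$ and $l'$ is $(1+o_P(1))\bar B\delta_l/2$. The normal approximation to $a(d)$ shows that $A(l,l')$ tends in law to
$$R_l=\Phi\big((N_l-\eta)/\sqrt{e-1}\big),$$
and $A(l',l)$ to $1-R_l$, jointly over all pairs. Also $A(l,0)\to0$. So $p(l)$ converges in law to
$$\frac\kappa J\Big\{(l-1)R_l+1+\sum_{l'>l}(1-R_{l'})\Big\}.$$

We have $\mathbb E(1-R_l)=\Phi(\eta/\sqrt e)=\Phi(1/2)$. Take $l$ uniform and let $J\to\infty$. The display converges in law to $\kappa\{YR_1+(1-Y)\Phi(1/2)\}$, with $Y$ uniform on $[0,1]$ and independent of $R_1$. This is below $\alpha=\kappa\Phi(1/2)$ exactly when $R_1<\Phi(1/2)$. So for large $J$ the limit inferior of the miscoverage is at least, up to an arbitrarily small error,
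$$\frac{\Phi\big((\sqrt e+\sqrt{e-1})/2\big)}{\Phi(1/2)}\,\alpha=1.345\ldots\alpha.$$

**(b)** Choose $\Lambda_n\to\infty$ so slowly that $\Lambda_n=o(\sqrt n)$ and $\tilde B(2n)^{-2|\mathcal T|}\to\infty$. Let $s=\sum_{j=1}^nX_j^{(2)}$. Given the data and $j\notin S$, the draws are independent and uniform on the other $n-1$ training points. So the mean of $\Psi$ is
$$\prod_{t\in\mathcal T}\frac{s-X_j^{(2)}-t-1/2}{n-1},$$
which has absolute value at least $(2n)^{-|\mathcal T|}$.

With probability tending to one, $s-1\in\mathcal T$. Then exactly one factor changes sign with $X_j^{(2)}$. So the product has sign $\varsigma(-1)^{X_j^{(2)}}$, where $\varsigma\in\{\pm1\}$ does not depend on $j$.

Suppose $X_0^{(1)}=1$. By Chebyshev's inequality, all but an $o_P(1)$ fraction of the comparisons follow the sign of their conditional mean. Up to that fraction, $X_0$ loses to every $X_j$ with $X_j^{(1)}=0$. Among the others, it wins exactly when
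$$\varsigma(-1)^{X_j^{(2)}}\big(X_0^{(3)}-X_j^{(3)}\big)>0.$$
For either value of $\varsigma$, the law of large numbers gives $\hat s_{ik}\to\kappa/2<\alpha$ in probability. The event $X_0^{(1)}=1$ has probability $\kappa$. ∎
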